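# State and Input Constrained Adaptive Tracking of Uncertain Euler-Lagrange Systems: The Minimax Feasibility Condition up to Constant Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case torque needed to keep a fully actuated Euler-Lagrange (E-L) system within a given distance of a reference, starting on that reference and obeying a speed limit. The inertia depends affinely on $p$ unknown parameters. Disturbance, gravity and friction are known only through a joint bound. We give a closed-form quantity $\Phi$ such that a torque reserve $K\Phi$ above that bound suffices for every model family, while a reserve below $c\Phi$ defeats every well-posed causal policy on some family. The constants depend only on the ratio of the inertia bounds and on the ratio of the speed limit to the reference speed. Sufficiency requires the second ratio to exceed the first, unless the tolerance is small. Necessity requires at least two degrees of freedom, distinct inertia bounds and a sufficiently large reference range. Under these conditions, the required reserve grows at most logarithmically with the Coriolis bound, whereas policies that use only bounds on the dynamics need a reserve that grows linearly.

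## I. Introduction

Robots and other E-L systems must respect limits on position, velocity and torque although their inertial parameters are uncertain. These limits can conflict. A designer therefore needs to know whether any control policy can meet them together, and how one limit can be traded against another.

Barrier Lyapunov functions [2] enforce state constraints, and control barrier functions can include input limits when the model is known [3]. Ghosh and Bhasin [1] posed the feasibility question for uncertain E-L systems with disturbances. They proposed a sufficient condition that is affine in the three limits and in the parameter bound. Its derivation bounds the regressor by an affine function of the speed, which is an additional hypothesis because Coriolis forces are quadratic. We adopt the setting of [1] but use none of its results.

Model-free designs either widen the error bound during saturation [4] or require the actuator to dominate the worst Coriolis force [5]. Exact conditions are available for a scalar braking problem [6] and for a class of linear systems [7]. Learning-based work provides mistake bounds for nonlinear systems [8], the minimax value of a scalar adaptive problem [9], and informational limits on safe adaptation [10]. These results leave open the size of the feasibility region for an uncertain multi-joint system. They also leave open whether estimating its parameters enlarges that region.

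The main contribution of this paper is a feasibility condition that is both sufficient and, in the worst case, necessary up to constant factors. Let $\mathcal E$ be the position tolerance. Let $\bar V_d$ and $\alpha_3$ bound the reference speed and acceleration, and let $m_2$ and $k_c$ bound the inertia and the Coriolis coefficients. Let $\bar w$ bound the sum of disturbance, gravity and friction. Define

$$\tau_c=k_c\bar V_d^2,\qquad \tau_p=\frac{p\,m_2\bar V_d^2}{\mathcal E},\qquad \tau_l=\tau_p\log\Big(1+\frac{\tau_c}{\tau_p}\Big),$$

$$\Phi=\underbrace{m_2\min\Big\{\alpha_3,\frac{\bar V_d^2}{\mathcal E}\Big\}}_{\Phi_1}+\underbrace{\min\{\tau_c,\tau_p\}}_{\Phi_2}+\underbrace{\frac{\tau_l}{\log(2+\tau_l/\bar w)}}_{\Phi_3}.\tag{1}$$

Theorems 1 and 2 show that the least torque limit that works for all model families exceeds $\bar w$ by an amount of order $\Phi$. The upper bound needs either $k_c\mathcal E\le pm_2$ or a speed ratio larger than the inertia ratio. The lower bound needs at least two joints, an inertia ratio above one, and a reference range large enough relative to $\mathcal E$ and $\bar V_d^2/\alpha_3$.

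Several ingredients are classical:

- the passivity identity of [11] and saturated tracking of motions that leave a torque margin [12];
- motion along geodesics of the inertia metric [13];
- adaptation by falsified inequalities [14], [8], and centroid cuts with resisting oracles [15];
- orbiting in classical scattering [16].

The new steps are a constraint-preserving experiment that extracts the optimal order of information from each failed move, and a mechanical construction that forces every policy to pay for that information in tracking error.

*Notation:* $\|\cdot\|$ is the Euclidean or induced norm, and $\log$ is the natural logarithm. When $\bar w=0$, any fraction with denominator $\log(2+\cdot/\bar w)$ is zero. The constants $c,c_i,K,K_i,\Lambda_i$ and those implied by $\asymp$ are positive and depend only on the ratios $\kappa,\nu$ defined below.

## II. Problem Formulation

Consider the E-L system

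$$M_\theta(q)\ddot q+C_\theta(q,\dot q)\dot q=\tau+w,\qquad q\in\mathbb R^n.\tag{2}$$

Here $w=d-G_r(q)-F_d(\dot q)$ collects disturbance, gravity and friction. It is treated as an arbitrary measurable signal with $\|w\|\le\bar w$, where $\bar w\ge0$. The constant parameter $\theta$ is unknown. A *model family* consists of a known set $\Theta\ni\theta$ and a known map $\theta\mapsto M_\theta$ with the following properties.

**Property 1.** $M_\theta(q)$ is smooth and symmetric, and $m_1I\le M_\theta(q)\le m_2I$ for all $q$ and $\theta\in\Theta$, with $m_1>0$.

**Property 2.** $C_\theta$ is formed from the Christoffel symbols of $M_\theta$, so that $\dot M_\theta-2C_\theta$ is skew-symmetric. It satisfies $\|C_\theta(q,v)\|\le k_c\|v\|$.

**Property 3.** $M_\theta$, and hence $C_\theta$, is affine in $\theta$. The set $\Theta\subset\mathbb R^p$, $p\ge1$, is compact and convex with nonempty interior.

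**Assumption 1.** The reference satisfies $\|q_d\|\le\bar Q_d<\bar Q$ and $\|\dot q_d\|\le\bar V_d<\bar V$, and $\dot q_d$ is Lipschitz with constant $\alpha_3$. These bounds and $k_c$ are positive.

**Assumption 2.** The error $e=q-q_d$ satisfies $e(0)=\dot e(0)=0$.

**State Constraint:** For all $t\ge0$,

$$\|e(t)\|<\mathcal E:=\bar Q-\bar Q_d,\qquad\|\dot q(t)\|<\bar V.\tag{3}$$

As in [1], the first inequality implies $\|q(t)\|<\bar Q$.

**Input Constraint:** $\|\tau(t)\|\le\bar\tau$ for all $t\ge0$.

A *policy* is a causal rule that chooses an input within this limit from the model family, the reference and the history of $(q,\dot q)$. It may be set-valued, which covers Filippov solutions. A closed-loop history is *compatible* with $\theta$ if $\|M_\theta\ddot q+C_\theta\dot q-\tau\|\le\bar w$ almost everywhere.

Policies are required to be *well posed*: every history compatible with $\theta$ can be continued to $[0,\infty)$ by the plant $\theta$ under any disturbance $w=w_0(t)-\lambda\tau$, where $\lambda\in[0,1]$ is constant and $\|w_0\|_\infty+\lambda\bar\tau\le\bar w$. This asks only that closed-loop solutions exist.

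A policy is *feasible* if (3) holds along every closed-loop history compatible with some $\theta\in\Theta$.

Write $\kappa=m_2/m_1$ and $\nu=\bar V/\bar V_d>1$, and call $R=\bar\tau-\bar w$ the *torque reserve*. For $R>0$, define

$$\ell=\frac{m_2\bar V_d^2}{R},\qquad\Lambda=\frac{\tau_c}{R},\qquad\mathcal N=p\left(1+\frac{\log(1+\Lambda)}{\log(2+R/\bar w)}\right).\tag{4}$$

**Remark 1.** The length $\ell$ is of the order of a braking distance, and $\mathcal N$ will count stops. Informally, $p\log(1+\Lambda)$ is the information needed to predict the Coriolis force to within the reserve. One stop supplies about $\log(2+R/\bar w)$ of it, and each parameter can cost at least one stop.

## III. Proposed Methodology

Throughout this section, $R>0$.

### A. Input Constraint Satisfaction Using a Saturated Velocity Loop

Given a velocity command $v(t)$ and $\epsilon>0$, apply

$$s=\dot q-v,\qquad\tau=-\bar\tau\,\frac{s}{\max\{\|s\|,\epsilon\}}.\tag{5}$$

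The input constraint holds by construction. For $\vartheta\in\Theta$, put

$$W_\vartheta=\tfrac12s^TM_\vartheta(q)s,\qquad f_\vartheta=M_\vartheta(q)\dot v+C_\vartheta(q,\dot q)v.$$

On intervals where $v$ is Lipschitz, Property 2 gives

$$\dot W_\theta=s^T(\tau+w-f_\theta).\tag{6}$$

In particular, $\dot W_\theta\le-(R-\|f_\theta\|)\|s\|$ whenever $\|s\|\ge\epsilon$.

**Lemma 1.** Suppose $v=0$ from time $t'$ on, and $\|\dot q(t')\|\le u$ with $u\ge\epsilon$. Then $\|\dot q\|\le\sqrt\kappa\,u$ for $t\ge t'$, and $\|\dot q\|\le\sqrt\kappa\,\epsilon$ for $t\ge t'+m_2u/R$.

*Proof.* Let $z=\sqrt{2W_\theta}$, so $z(t')\le\sqrt{m_2}\,u$. Whenever $z\ge\sqrt{m_2}\,\epsilon$, we have $\|s\|\ge z/\sqrt{m_2}\ge\epsilon$, and (6) gives $\dot z\le-R/\sqrt{m_2}$. Both claims follow from $\|\dot q\|\le z/\sqrt{m_1}$. ∎

If the reserve dominates the Coriolis force, the classical robust argument applies.

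**Lemma 2.** If $R>8\Phi_1+\tau_c$, there is a feasible policy that uses only the reference and the numerical bounds.

*Proof.* Let $\alpha=4\bar V_d/\mathcal E$. Filter the reference by $\ddot\xi=\alpha(\dot q_d-\dot\xi)$, with $\xi(0)=q_d(0)$ and $\dot\xi(0)=\dot q_d(0)$. Then $\|\dot\xi\|\le\bar V_d$ and $\|\ddot\xi\|\le\min\{\alpha_3,2\alpha\bar V_d\}$, so $m_2\|\ddot\xi\|\le8\Phi_1$. Integration gives $\|\xi-q_d\|\le2\bar V_d/\alpha=\mathcal E/2$.

Use (5) with $v=\dot\xi-\alpha(q-\xi)$, so that $s(0)=0$. While $\|s\|\le2\sqrt\kappa\,\epsilon$, both $q-\xi$ and $\dot q-\dot\xi$ are $O(\epsilon)$, uniformly in time. For small $\epsilon$ this gives $\|f_\theta\|\le8\Phi_1+\tau_c+O(\epsilon)<R$. Then (6) gives $W_\theta\le m_2\epsilon^2/2$, hence $\|s\|\le\sqrt\kappa\,\epsilon$. By continuity this holds for all time, and (3) follows for small $\epsilon$. ∎

### B. State Constraint Satisfaction Using Geodesic Moves

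When the Coriolis force exceeds the reserve, the controller moves along geodesics of an estimated inertia matrix, on which that force need not be cancelled. Assume $\nu>\kappa$ in Sections III-B and III-C, and set

$$U=\sqrt{\bar V\bar V_d},\quad\rho=\sqrt{\nu/\kappa},\quad t_*=\frac{m_2U}{R},\quad T=\frac{10\rho\,t_*}{\rho-1},\quad D=\rho\bar V_d(T-5t_*).$$

These quantities satisfy

$$U/\sqrt\kappa=\rho\bar V_d,\qquad\sqrt\kappa\,U<\bar V,\qquad\bar V_dT+5\bar V_dt_*\le D\le\bar VT.\tag{7}$$

The controller stores a convex set $\hat\Theta$, initially $\Theta$. Its estimate $\hat\theta$ is the centroid of $\hat\Theta$ within its affine hull. It applies (5) with $v=0$ on $[0,2t_*]$, and then runs cycles starting at $t_k=2t_*+kT$, $k\ge0$.

1. **Plan.** Choose the target on the segment from $q(t_k)$ to $q_d(t_k)$ at distance $\min\{D,\|e(t_k)\|\}$ from $q(t_k)$. Let $\Gamma$ be a unit-speed minimizing geodesic of the complete metric $M_{\hat\theta}$ from $q(t_k)$ to the target. Let $\xi(t)=\Gamma(\sigma(t))$ be its fastest rest-to-rest traversal with $0\le\dot\sigma\le\sqrt{m_1}\,U$ and $|\ddot\sigma|\le R/(3\sqrt{m_2})$. After arrival, $\xi$ remains constant.
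2. **Drive.** Use $v=\dot\xi$ until time $t_{k+1}-2t_*$. If $\|s\|$ reaches $2\kappa\epsilon$, end this phase at once and call the cycle *aborted*.
3. **Brake.** Use $v=0$ until $t_{k+1}$. After an abort, update $\hat\Theta$ by (13) below.

The metric length of $\Gamma$ is at most $\sqrt{m_2}\,D$. The traversal therefore takes at most $D/(\rho\bar V_d)+3t_*=T-2t_*$ and fits in the drive phase. The geodesic equation gives

$$\|\dot\xi\|\le U,\qquad\|M_{\hat\theta}(\xi)\ddot\xi+C_{\hat\theta}(\xi,\dot\xi)\dot\xi\|=\|M_{\hat\theta}\Gamma'\|\,|\ddot\sigma|\le R/3.\tag{8}$$

Hence $\|\ddot\xi\|\le(R/3+k_cU^2)/m_1$. Define

$$\bar N=11p\left(1+\frac{\log\big(4\kappa^2(1+6\nu^2\Lambda)\big)}{\log(2+R/\bar w)}\right).$$

Call a cycle *regular* if it starts with $\|\dot q\|\le\sqrt\kappa\,\epsilon$ and $\|e\|\le2\bar VT(\bar N+1)$. Choose $\epsilon$ so small that

$$2\kappa\epsilon\le U,\qquad\sqrt\kappa\,(U+2\kappa\epsilon)<\bar V,\qquad2\kappa^{3/2}\epsilon T\le\bar V_dt_*.\tag{9}$$

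In the drive phase of a regular cycle, $q$ and $\xi$ lie in a fixed compact ball that does not depend on $\epsilon$. Moreover, $\|\dot q-\dot\xi\|\le2\kappa\epsilon$ and $\|q-\xi\|\le2\kappa\epsilon T$. By (8) and uniform continuity, we can decrease $\epsilon$ so that the first of the following bounds holds in every such phase:

$$\|f_{\hat\theta}\|\le R/2,\qquad\|f_\vartheta\|\le\bar f:=\tfrac13\kappa R(1+6\nu^2\Lambda)\quad\text{for all }\vartheta\in\Theta.\tag{10}$$

The second follows from $\|f_\vartheta\|\le m_2\|\ddot\xi\|+k_c\bar VU$.

### C. Adaptive Update Law

Suppose a regular cycle is aborted at time $t''$. Let $t'$ be the last earlier time in that cycle at which $\|s\|=\sqrt\kappa\,\epsilon$. Using the signals of the drive phase, define

$$S=\int_{t'}^{t''}\|s\|\,dt,\qquad\Delta_\vartheta=W_\vartheta(t'')-W_\vartheta(t'),\qquad g(\vartheta)=-\frac1S\Big(\Delta_\vartheta+\int_{t'}^{t''}s^Tf_\vartheta\,dt\Big).\tag{11}$$

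The function $g$ is affine and requires no acceleration measurement.

**Lemma 3.** The function $g$ satisfies

$$|g(\theta)-\bar\tau|\le\bar w,\qquad g(\hat\theta)\le R/2,\qquad\max_\Theta|g|\le3\kappa\bar f.\tag{12}$$

*Proof.* On $[t',t'']$ we have $s^T\tau=-\bar\tau\|s\|$. Integrating (6) gives $g(\theta)=\bar\tau-S^{-1}\int s^Tw\,dt$, which proves the first claim.

The endpoint values of $\|s\|$ and Property 1 give

$$\tfrac32m_2\kappa\epsilon^2\le\Delta_\vartheta\le2m_2\kappa^2\epsilon^2\quad\text{for all }\vartheta\in\Theta.$$

The second claim follows from $\Delta_{\hat\theta}>0$ and (10). Since $g(\theta)\ge R>0$, we have $\Delta_\theta/S\le\bar f$. Thus $\Delta_\vartheta/S\le\frac43\kappa\bar f$ for all $\vartheta$, which gives the third claim. ∎

With $\mu=\min\{\bar w,R/4\}$, the update law is

$$\hat\Theta\leftarrow\{\vartheta\in\hat\Theta:\ |g(\vartheta)-\bar\tau|\le\bar w+\mu\}.\tag{13}$$

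It retains $\theta$, and every retained point satisfies $g(\vartheta)-g(\hat\theta)\ge R/4$.

We use two facts about convex bodies, with their constants rounded:

- A half-space whose boundary contains the centroid holds at most $2/3$ of the volume [17].
- A hyperplane section through the centroid has at least $1/3$ of the volume of any parallel section [18].

**Lemma 4.** As long as all cycles are regular, at most $\bar N$ are aborted.

*Proof.* If $\bar w=0$, each update intersects $\hat\Theta$ with a hyperplane that contains $\theta$ but not $\hat\theta$. The dimension drops each time, so there are at most $p$ aborts.

Let $\bar w>0$. By (12), every set $\hat\Theta$ contains $\theta+\lambda_0(\Theta-\theta)$, where $\lambda_0=\mu/(6\kappa\bar f)<1$. Its volume is therefore at least $\lambda_0^p\operatorname{vol}\Theta$, and

$$1/\lambda_0\le4\kappa^2(1+6\nu^2\Lambda)(2+R/\bar w).$$

At an update, let $\pi$ be the density of $g(\vartheta)-g(\hat\theta)$ for $\vartheta$ uniform on $\hat\Theta$. It is log-concave by the Brunn-Minkowski inequality, and $\pi(0)\ge\frac13\max\pi$. For $x>0$ it follows that $\pi\ge\pi(x)/3$ on $[0,x]$, so $\pi(x)\le3/x$.

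The retained slab has width at most $4\bar w$ and lies in $x\ge R/4$. The retained fraction of the volume is thus at most

$$\min\{2/3,\ 48\bar w/R\}\le(2+R/\bar w)^{-1/11}.$$

By monotonicity on either side, this inequality needs checking only at $R/\bar w=72$, where it reads $(3/2)^{11}\ge74$. Comparison with the lower bound on the volume proves the lemma. ∎

**Proposition 1.** Let $\nu>\kappa$ and $R>0$. The policy above ensures

$$\|\dot q(t)\|<\bar V,\qquad\|e(t)\|\le K_1\ell\mathcal N\quad(t\ge0),\qquad\limsup_{t\to\infty}\|e(t)\|\le K_1\ell.$$

*Proof.* By Lemma 1 and (9), the initial braking phase and every regular cycle keep $\|\dot q\|<\bar V$ and end with $\|\dot q\|\le\sqrt\kappa\,\epsilon$. During each of them, $\|e\|$ changes by at most $2\bar VT$.

In a regular cycle without an abort, $\|\dot q-\dot\xi\|\le2\kappa^{3/2}\epsilon$ throughout. The cycle therefore ends within $\bar V_dt_*$ of its target. The reference moves by at most $\bar V_dT$, so (7) gives

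$$\|e(t_{k+1})\|\le\max\{\|e(t_k)\|,D\}-4\bar V_dt_*.\tag{14}$$

After regular cycles containing $N$ aborts, we therefore have $\|e(t_k)\|\le2\bar VT(N+1)$. Lemma 4 and induction show that all cycles are regular. Hence $\|e(t)\|\le2\bar VT(\bar N+2)$ for all $t$.

After the last abort, (14) brings $\|e(t_k)\|$ below $D$ and keeps it there. Thus $\limsup\|e\|\le3\bar VT$. Finally, $\bar VT=10\rho\nu^{3/2}\ell/(\rho-1)$ and $\bar N\asymp\mathcal N$. ∎

**Remark 2.** If $\theta$ is known and used as $\hat\theta$, then (12) rules out any abort. The factor $\mathcal N$ is thus due entirely to uncertainty, and it affects only the transient.

### D. The Feasibility Condition

**Theorem 1.** Let Properties 1-3 and Assumptions 1-2 hold. Suppose that $\nu>\kappa$ or $k_c\mathcal E\le pm_2$. There is $K=K(\kappa,\nu)$ such that a feasible policy exists whenever

$$\bar\tau\ge\bar w+K\Phi.\tag{15}$$

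The policy needs no preview of the reference.

*Proof.* For $\bar w>0$, let $\psi(x)=x\log(2+x/\bar w)$. For $\bar w=0$, omit the terms containing $\psi$. By (4),

$$\frac{\ell\mathcal N}{\mathcal E}=\frac{\tau_p}{R}+\frac{\tau_p\log(1+\tau_c/R)}{\psi(R)}.\tag{16}$$

The ratio $\psi(x)/x$ is increasing. For $z\ge0$ we have $\sqrt{2+z}\le2+z/\log(2+z)\le(2+z)^2$. Taking $z=\tau_l/\bar w$ gives

$$\tau_l/2\le\psi(\Phi_3)\le2\tau_l.\tag{17}$$

*Case 1:* $k_c\mathcal E\le pm_2$. Then $\Phi_2=\tau_c$, and Lemma 2 applies if $K\ge9$.

*Case 2:* $k_c\mathcal E>pm_2$. Then $\nu>\kappa$ and $\Phi_2=\tau_p$. For $K\ge1$, (15) and (17) give $R\ge K\tau_p$ and $\psi(R)\ge K\tau_l/2$. By (16), $\ell\mathcal N\le3\mathcal E/K$. Proposition 1 gives (3) if $K>3K_1$. ∎

## IV. Feasibility Analysis

We now show that (15) cannot be improved beyond its constant.

**Theorem 2.** Let $n\ge2$, $\kappa>1$, $\nu>1$ and $\bar V_d^2\le\alpha_3\bar Q_d$. There is $c=c(\kappa,\nu)>0$ with the following property. If

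$$\mathcal E\le c\,\bar Q_d\qquad\text{and}\qquad\bar\tau<\bar w+c\,\Phi,$$

then some model family and reference satisfying Properties 1-3 and Assumptions 1-2 admit no feasible policy. This holds even if the entire reference is known in advance.

The proof uses a row of cells in the $(x,y)$-plane. In each cell, an unresolved part of one parameter shifts the trajectory sideways. A small lens converts this shift into a change of direction, and a ridge stalls motion in that direction. The disturbance conceals the finer part of the parameter, which can then be used in a later cell.

### A. A Cell That Cannot Be Crossed Quickly

We identify an inertia matrix with its Riemannian metric. Fix

$$c_0=\frac1{16\nu},\qquad\eta=\min\Big\{\frac{c_0}{4},\,1-\kappa^{-1/2}\Big\},\qquad\beta=\arccos\sqrt\eta,\qquad c_1=\tfrac14\min\{c_0,\sqrt\eta\}.$$

**Lemma 5.** There are a smooth function $\omega:[0,\infty)\to[1,1+\eta]$, constant near $0$ and equal to $1$ on $[1,\infty)$, and a number $T_0$ with the following property. In the planar metric $\omega(\|z\|)I$, any prescribed rotation of the direction of travel is achieved by a unit-speed geodesic arriving with some signed offset $b\in[-1,1]$ from the origin. That geodesic spends at most $T_0$ in the unit disc.

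*Proof.* Take $\omega=1+\eta$ on $[0,\frac12]$ and $\omega=1$ on $[\varrho_1,\infty)$, where $\frac12<\varrho_1<\frac12\sqrt{1+\eta}$. The function $\varphi(\varrho)=\varrho\sqrt{\omega(\varrho)}$ is then not monotone. Let $\varrho_0$ be the largest zero of $\varphi'$, and put $b_0=\varphi(\varrho_0)<1$.

By conservation of energy and angular momentum, a geodesic with offset $b\in(b_0,1]$ turns at the radius $\varrho_b>\varrho_0$ where $\varphi=b$. It sweeps the total polar angle

$$A(b)=2\int_{\varrho_b}^\infty\frac{b\,d\varrho}{\varrho\sqrt{\varphi^2-b^2}}.$$

Its direction is rotated by $A(b)-\pi$, and its time in the disc is at most $A(b)/b$.

The substitution $\varphi=b/\cos t$ gives $A=2\int_0^{\pi/2}\varphi/(\varrho\varphi')\,dt$. Hence $A$ is continuous on $(b_0,1]$ and $A(1)=\pi$. Since $\varphi^2-b_0^2=O((\varrho-\varrho_0)^2)$, Fatou's lemma gives $A(b)\to\infty$ as $b\downarrow b_0$. Thus $A-\pi$ covers $[0,2\pi]$ on a compact subinterval of $(b_0,1]$, on which $A(b)/b$ is bounded. ∎

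Fix a smooth function $\chi$ supported in $(0,1)$, with $0\le\chi\le1$ and $\int\chi=\frac12$. Fix a smooth function $B:\mathbb R\to[1-\eta,1]$ that equals $1$ outside $[\frac32,\frac52]$ and equals $1-\eta$ exactly at $x=2$. For $\delta\in(0,1]$, put

$$h=\delta/4,\qquad P=\eta\delta^2/16,\qquad r=c_1P,\qquad\zeta(x)=\eta\chi(x/h).$$

The *cell of scale $\delta$ with parameter $\vartheta\in[0,1]$* is the strip $-1\le x\le3$ with the Euclidean metric, modified in three disjoint places:

- **Shear layer:** on $0\le x\le h$, the metric is $dx^2+dy^2-2\vartheta\zeta(x)\,dx\,dy$.
- **Lenses:** on the discs of radius $r$ about $z_j=(2h,jP)$, $j\in\mathbb Z$, it is $\omega(\|z-z_j\|/r)I$.
- **Ridge:** on $1\le x\le3$, it is $dx^2+B(x)\,dy^2$.

This metric is smooth and affine in $\vartheta$. Its eigenvalues lie in $[1-\eta,1+\eta]\subset[\kappa^{-1/2},\kappa^{1/2}]$. Its Coriolis coefficient is at most $K_2\delta^{-2}$, for some $K_2\ge1$.

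Only the shear layer depends on $\vartheta$. There, the first spatial derivatives of $M_\vartheta$ and of $\partial_\vartheta M_\vartheta$ are $O(1/\delta)$. A motion of the plant $\vartheta$ with speed at most $\nu$ and net force at most $1$ therefore has acceleration $O(1/\delta)$ in that layer. Along such a motion, everywhere in the cell,

$$\|(M_{\vartheta'}-M_\vartheta)\ddot q+(C_{\vartheta'}-C_\vartheta)\dot q\|\le K_3|\vartheta'-\vartheta|/\delta,\qquad K_3\ge1.\tag{18}$$

**Lemma 6.** There is $a=a(\kappa,\nu)\in(0,1/100)$ with the following property. Let $\delta\in(0,1]$, let $\mathcal I\subset[0,1]$ be a closed interval of length $\delta$, and take an initial state with $x=0$, $\dot x\ge1/16$ and speed at most $\nu$. Then, for some $\vartheta\in\mathcal I$, every motion from this state under a net force of norm at most $a$ satisfies $0\le x<3$ for $0\le t\le8$.

*Proof.* Write the initial position as $(0,y_0)$ and the velocity as $u(\cos\phi,\sin\phi)$. Then $1/16\le u\le\nu$ and $\cos\phi\ge c_0$. All $O(\cdot)$ constants below depend only on $\kappa$ and $\nu$.

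*Step 1: choice of the parameter.* The coordinates

$$X=\int_0^x\sqrt{1-\vartheta^2\zeta^2},\qquad Y=y-\vartheta\int_0^x\zeta$$

make the shear layer Euclidean. For $x\ge h$ they equal $(x,y)-(d_1,d_2)$, where

$$d_1(\vartheta)=\int_0^h\Big(1-\sqrt{1-\vartheta^2\zeta^2}\Big),\qquad d_2(\vartheta)=\frac{\vartheta\eta h}{2},\qquad0\le d_1'\le2\eta\,d_2'.$$

In these coordinates the force-free motion $Z^0$ starts along a straight line. Its signed offset from the centre of lens $j$ is

$$o_j(\vartheta)=(2h-d_1)\sin\phi+(y_0-jP+d_2)\cos\phi.$$

We have $o_j'\ge\frac12\eta h(\cos\phi-2\eta)\ge\frac14\eta h\cos\phi$. Thus $o_j(\mathcal I)$ has length at least $P\cos\phi$, which is the spacing between consecutive offsets. These intervals therefore cover $\mathbb R$. Choose $j$ and $\vartheta\in\mathcal I$ with $o_j(\vartheta)=rb$, where $b$ is given by Lemma 5 for the rotation $\beta-\phi$.

*Step 2: the force-free motion.* The incoming and outgoing lines pass within $r$ of the chosen centre. Their directions have horizontal components at least $4c_1$. They therefore stay at least $4c_1P-r=3r$ from every other centre. So $Z^0$ meets only this lens and leaves it with velocity $u(\cos\beta,\sin\beta)$.

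Afterwards, conservation of energy and of $B\dot y$ gives

$$\dot x^2=u^2\Big(1-\frac{1-\eta}{B(x)}\Big).$$

The line $x=2$ is a geodesic because $B'(2)=0$. The motion could reach it only tangentially, which uniqueness of geodesics excludes. Hence $x<2$ and $\dot x>0$ from then on.

*Step 3: the forced motion.* Let $Z$ be the forced motion. In the new coordinates its force has norm at most $2a$. Let $t_1<t_2$ be the times at which $Z^0$ is $2r$ to the left and $2r$ to the right of the line of lens centres. Then $t_1\le8\delta$ and $t_2-t_1=O(r)$.

On $[0,t_1]$, while $Z$ remains in the Euclidean region,

$$\|Z-Z^0\|\le at^2=O(a)\,r,\qquad\|\dot Z-\dot Z^0\|=O(a).$$

For small $a$, these estimates keep $Z$ moving to the right and outside the lenses. They therefore hold up to $t_1$.

On $[t_1,t_2]$, divide lengths and times by $r$. The lenses become a fixed smooth periodic metric, independent of $\delta$. The time interval has length $O(1)$, and both the force and the initial discrepancy are $O(a)$. By Gronwall's inequality, the discrepancy in the original units remains $O(a)r$ in position and $O(a)$ in velocity. For small $a$, $Z(t_2)$ is therefore to the right of all lenses.

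From $t_2$ on, return to $(x,y)$ and continue both motions in the fixed metric that contains only the ridge. Gronwall's inequality keeps their states $O(a)$ apart for eight time units. Hence the forced motion has $x<3$. Whenever it has $x\le1$, it also has $\dot x\ge u\cos\beta-O(a)>0$. It thus never returns to the lenses, and coincides with the motion in the full cell. ∎

### B. A Lower Bound for Every Policy

**Proposition 2.** Let $n\ge2$, $\kappa>1$ and $\bar V_d^2\le\alpha_3\bar Q_d$. Suppose every model family and reference with the given bounds admit a feasible policy. Then:

(i) $R\ge\Phi_1/3$.

(ii) If $\Lambda\ge\Lambda_0$, then $\mathcal E\ge c_2\min\{\ell\mathcal N,\bar Q_d\}$.

*Proof.* (i) Take $M_\theta=m_2I$. Let the reference leave the origin at speed $\bar V_d$ and decelerate to rest at rate $\alpha_3$. The disturbance $w=-\min\{1,\bar w/\bar\tau\}\tau$ leaves a net force of at most $\max\{R,0\}$. If $R\le0$, the error is unbounded. Otherwise the plant travels at least $\ell/2$, so

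$$2\mathcal E\ge\ell-\bar V_d^2/\alpha_3.\tag{19}$$

This gives $\ell\le3\max\{\mathcal E,\bar V_d^2/\alpha_3\}$, which is (i).

(ii) If $\ell\ge2\bar Q_d$, then (19) gives $\mathcal E\ge\bar Q_d/2$. Assume therefore that $\ell<2\bar Q_d$.

*Units.* Take $\sqrt{m_1m_2}$, $\bar V_d$ and $L=a\ell/(2\sqrt\kappa)$ as the units of inertia, speed and length. The inertia bounds become $\kappa^{\pm1/2}$, the speed limit becomes $\nu$, and

$$R=a/2,\qquad k_c=a\Lambda/2,\qquad\bar Q_d>100.$$

In these units set

$$\mu_0=\min\{\bar w,R\},\qquad\lambda=\frac{\bar w-\mu_0}{\bar\tau},\qquad\gamma=\frac{\mu_0}{K_3},\qquad\Lambda_1=\frac{2K_2}{a},\qquad\Lambda_0=\Lambda_1^2.$$

Let $J=1$ if $\bar w=0$. Otherwise let

$$J=1+\left\lfloor\frac{\log(\Lambda/\Lambda_1)}{2\log(1/\gamma)}\right\rfloor.$$

Since $1/\gamma=(2K_3/a)\max\{1,R/\bar w\}$ and $\Lambda\ge\Lambda_1^2$, we have $pJ\ge c_3\mathcal N$.

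*Family and reference.* Let $\Theta=[0,1]^p$. Starting at $x=0$, place $pJ$ translated cells side by side. For each $i$, there are $J$ consecutive cells with parameter $\theta_i$ and scales $1,\gamma,\dots,\gamma^{J-1}$, in that order. Use the Euclidean metric outside the cells and in the remaining $n-2$ coordinates, which decouple. The choice of $J$ makes $K_2\delta^{-2}\le k_c$ in every cell, so Properties 1-3 hold.

Let $q_d(t)=(t,0,\dots,0)$ until $t=\bar Q_d/2$, and then decelerate to rest at rate $\alpha_3$. This reference satisfies Assumption 1 because $\bar V_d^2\le\alpha_3\bar Q_d$.

*A closed-loop history.* Fix a feasible policy. We maintain a box $\mathcal I_1\times\dots\times\mathcal I_p$, initially $\Theta$, and a point $\theta^\circ$ in it. Run the policy with the plant $\theta^\circ$ and $w=-\lambda\tau$. The net force is at most $(1-\lambda)\bar\tau=R+\mu_0\le a$.

Suppose the motion first reaches the shear layer of a cell with parameter $\theta_i$ and scale $\delta$. By the update just below, $\mathcal I_i$ has length $\delta$ at that moment. If $\dot x\ge1/16$, choose $\vartheta\in\mathcal I_i$ by Lemma 6. Otherwise choose any $\vartheta\in\mathcal I_i$. Set $\theta_i^\circ=\vartheta$, replace $\mathcal I_i$ by a closed subinterval of length $\gamma\delta$ containing $\vartheta$, and continue.

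We claim that the entire history is compatible with every constant parameter in the current box. Suppose this is true just after an update. Well-posedness supplies the continuation by $\theta^\circ$, and feasibility keeps its speed below $\nu$. Until the next update, the motion visits only shear layers that it has already reached. For each such layer, of scale $\delta$, the corresponding side of the box has length at most $\gamma\delta$. By (18), every $\theta$ in the box satisfies

$$\|M_\theta\ddot q+C_\theta\dot q-\tau\|\le\lambda\bar\tau+K_3\gamma=\bar w.$$

The boxes are nested, so the claim follows by induction. The resulting history thus belongs to one fixed plant under an admissible disturbance.

*Crossing times.* Let $T_j\in[0,\infty]$ be the first time at which $x=4j$. If the shear layer of cell $j$ is first reached with $\dot x\ge1/16$, Lemma 6 gives $T_j\ge T_{j-1}+8$.

Otherwise, consider the last crossing of the Euclidean strip of width one that precedes the layer. It ends with $\dot x<1/16$, and $|\ddot x|\le a$ throughout. In eight time units it could cover at most $\frac12+32a<1$. So again $T_j\ge T_{j-1}+8$.

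Put $H=\min\{pJ,\lfloor\bar Q_d/16\rfloor\}$. At time $8H$, the plant has $x\le4H$ and the reference has $x=8H$. In the original units,

$$\mathcal E>4HL\ge c_2\min\{\ell\mathcal N,\bar Q_d\}.\qquad∎$$

*Proof of Theorem 2.* Suppose every family and reference admit a feasible policy, and $\mathcal E<c_2\bar Q_d$. We show that $R\ge c\Phi$. Proposition 2(i) covers $\Phi_1$.

If $\Lambda<\Lambda_0$, then $R>\tau_c/\Lambda_0$. This suffices, because $\Phi_2\le\tau_c$ and $\Phi_3\le2\tau_l\le2\tau_c$.

If $\Lambda\ge\Lambda_0$, Proposition 2(ii) gives $\ell\mathcal N/\mathcal E\le1/c_2$. By (16), $R\ge c_2\tau_p\ge c_2\Phi_2$. This finishes the case $\bar w=0$. For $\bar w>0$, use

$$\log(1+\tau_c/\tau_p)\le\log(1+\tau_c/R)+R/\tau_p$$

together with (16) to obtain $\tau_l\le(c_2^{-1}+2)\psi(R)$. If $R<\Phi_3$, then (17) gives $\psi(R)\le2\tau_lR/\Phi_3$. In either case $R\ge\Phi_3/(2c_2^{-1}+4)$. ∎

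The same construction limits controllers that ignore the parametrization.

**Corollary 1.** Let $n\ge2$, $\kappa>1$, $\bar V_d^2\le\alpha_3\bar Q_d$ and $\mathcal E\le c\bar Q_d$. For policies that use only the reference and the numerical bounds, the infimal reserve that ensures feasibility for all plants with Properties 1-2 is $\asymp\Phi_1+\tau_c$.

*Proof.* Lemma 2 gives sufficiency. Such a policy is feasible for every model family, whatever the value of $p$. Taking $p$ large in Proposition 2(ii) forces $\Lambda<\Lambda_0$. Part (i) supplies the term $\Phi_1$. ∎

### C. Trade-offs Between the Constraints

Assume the hypotheses of both theorems. Let $R^*$ be the infimal reserve that works for all families and references, so that $R^*\asymp\Phi$.

**Case 1: Tight position constraint, $k_c\mathcal E\le pm_2$.** Here $R^*\asymp\Phi_1+k_c\bar V_d^2$. The robust controller of Lemma 2 has the optimal order. In the worst case, parameter estimation can improve only the constant.

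**Case 2: Wider position constraint, $k_c\mathcal E>pm_2$, with $\bar w=0$.** Here

$$R^*\asymp\frac{p\,m_2\bar V_d^2}{\mathcal E}.$$

The Coriolis bound and the size of the parameter set disappear. The number of unknown parameters remains.

**Case 3: Wider position constraint, $k_c\mathcal E>pm_2$, with $\bar w\ge\tau_l$.** Here

$$R^*\asymp\frac{p\,m_2\bar V_d^2}{\mathcal E}\log\Big(1+\frac{k_c\mathcal E}{p\,m_2}\Big).$$

The disturbance uses up $\bar w$ of the torque directly. By concealing the parameters, it also multiplies the required reserve by a logarithm.

**Remark 3.** Theorem 2 is a minimax statement over Properties 1-3, and a particular robot may need less torque. Its inertia matrices have fine spatial structure and are not claimed to arise from rigid linkages. The theorem does bind every feasibility condition stated only in terms of the bounds used here, including conditions for stronger objectives such as asymptotic tracking within (3).

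## V. Illustrative Example

Consider an inertia ripple of spatial frequency $\Omega$:

$$M_\theta(q)=mI+\sum_{i=1}^p\theta_iS_i\sin(\Omega\,a_i^Tq),\qquad\theta\in[-1,1]^p.$$

Let the $a_i$ be unit vectors and the $S_i$ be symmetric, with $\sum_i\|S_i\|\le m/10$. Properties 1-3 hold with $m_1=0.9m$, $m_2=1.1m$ and $k_c=0.15m\Omega$. The speed bounds $\bar V=1$ and $\bar V_d=0.707$ used in [1] give $\nu>\kappa=11/9$, so Theorem 1 applies at every frequency.

Let $\Omega\to\infty$ with the other data fixed. The robust condition of Lemma 2 grows linearly in $\Omega$. The reserve in (15) stays bounded if $\bar w=0$, and grows like $\log\Omega/\log\log\Omega$ if $\bar w>0$. This comparison is analytical. The constants have not been optimized, and no simulation is claimed.

## VI. Conclusion

Under the hypotheses of Theorems 1 and 2, the worst-case torque reserve for constrained tracking of uncertain E-L systems is given by (1), up to factors depending only on the inertia and speed ratios. Robust control has the optimal order when $k_c\mathcal E\le pm_2$. Beyond that point, using and learning the parametrized model saves a factor that is unbounded in $k_c$.

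The adaptive policy guarantees a bounded error rather than convergence to zero. It uses exact state measurements and computes a geodesic and a centroid between moves. Three questions remain open: the sharp constants, sufficiency for $1<\nu\le\kappa$ when $k_c\mathcal E>pm_2$, and guarantees that hold only with high probability.
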